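# Minimax Rate of Testing Continuity when the Threshold Variable Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the smallest jump that can be told apart from a kink when the threshold variable is an unknown linear combination of $d=o(n)$ Gaussian regressors. For a fixed change of slope, its order is $\max\{n^{-1/3},\,d^{1/8}n^{-3/8}\}$. Thus the cube-root rate survives until $d$ reaches $n^{1/3}$, although the threshold cannot be located more precisely than $(d/n)^{1/3}$. The rate is attained by an explicit test with normal critical values, which allows for heteroscedasticity, a diminishing threshold effect and an unknown covariance of the regressors. The lower bound is proved by an integration by parts over the unknown threshold variable.

JEL Classification: C12, C24, C55.

Keywords: Change Plane, Continuity Test, Kink, Many Regressors, Minimax Separation Rate.

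## 1. INTRODUCTION

The two regimes of a threshold regression may meet at the threshold, forming a kink, or be separated by a jump. The estimation theory differs between the two cases; see Chan (1993) and Hansen (2000) for jumps, and Chan and Tsay (1998) and Hansen (2017) for kinks. Hidalgo, Lee and Seo (2019) showed that unrestricted least squares locates a kink only at the rate $n^{-1/3}$. Chen (2021) and Hidalgo, Lee, Lee and Seo (2023) obtained minimax lower bounds of that order when continuity is unknown. The latter paper also developed a quasi-likelihood ratio test of continuity and proved its consistency.

These results take the threshold variable as given. Seo and Linton (2007), Lee *et al.* (2021), Yu and Fan (2021) and Kang *et al.* (2022) let it be an unknown linear index, so that a hyperplane separates the regimes. Mukherjee *et al.* (2021) derived minimax rates for the hyperplane in growing dimension. The convergence rates in this literature presume a jump. The continuous counterpart is the hinge model of Breiman (1993).

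We ask whether the threshold must be located before continuity at the threshold can be tested. With $d$ regressors, no estimator finds the hyperplane more precisely than $(d/n)^{1/3}$, or $(d/n)^{1/2}$ if continuity is known. We show that the minimax rate of testing continuity is nevertheless
$$\max\{n^{-1/3},\ d^{1/8}n^{-3/8}\}$$
throughout the range $d=o(n)$, with no logarithmic gap. Not knowing the threshold variable therefore costs nothing in rate when $d=O(n^{1/3})$. For larger $d$, one can detect a displacement of the hyperplane that is smaller than the error of every estimator of it. To our knowledge, neither a lower bound nor a valid test was available for this problem in growing dimension.

Our test uses the fact that a jump always moves the regression function to the same side of the corresponding kink. It combines principal Hessian directions (Li, 1992), a $U$-statistic of the kind used for signal detection by Ingster *et al.* (2010), and a residual check along an estimated index, in the spirit of Stute and Zhu (2005).

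The lower bound is harder, because the hyperplane must be random under both hypotheses. After a second moment argument (see Ingster and Suslina, 2003), we connect two mixtures by a path and subtract from its score a divergence term whose conditional mean is zero. Integration by parts in the parameter is familiar from the van Trees inequality (Gill and Levit, 1995) and from the control variates of Assaraf and Caffarel (1999). What is specific here is a data-dependent vector field that smooths the score at the scale $(d/n)^{1/2}$, without any approximation of the posterior.

Section 2 sets out the model. Section 3 gives the estimators and the lower bounds, and Section 4 gives the test. The proofs are in the Appendix.

## 2. MODEL AND ASSUMPTIONS

Let $Z_i\in\mathbb R^d$, $X_i=(1,Z_i')'$ and
$$Y_i=X_i'\beta+X_i'\delta\,\mathbb I\{Q_i>\tau\}+U_i,\qquad Q_i=Z_i'\gamma,\quad \|\gamma\|=1, \tag{1}$$
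where $\beta,\delta,\gamma$ and $\tau$ are unknown. We often drop the subscript $i$. There is a unique decomposition
$$X'\delta=\lambda(Q-\tau)+H,\qquad H=j_0+Z'j,\quad j'\gamma=0,$$
in which $\lambda$ is the change of slope and $H$ is the jump across the hyperplane.

Fix $K\ge3$. Both $d$ and $\kappa\in(0,1]$ may depend on $n$.

**Assumption 1.** The pairs $(Z_i,U_i)$ are i.i.d. with $Z_i\sim\mathcal N(0,I_d)$, $E(U_i|Z_i)=0$, $E(U_i^2|Z_i)\ge1/K$ and $E(U_i^4|Z_i)\le K$.

**Assumption 2.** $|\tau|\le K$, $\|\beta\|\le K$, $|\lambda|\ge\kappa$ and $\|\delta\|\le K\kappa$.

The choice $\kappa=n^{-\varphi}$ gives the diminishing threshold effect of Hansen (2000). Section 4.2 removes the requirement that the regressors be standardized.

We measure the jump by
$$J^2=E\{(X'\delta)^2\mid Q=\tau\}=j_0^2+\|j\|^2 .$$
This is the quantity $\delta'D\delta$ whose positivity defines a jump in Hidalgo *et al.* (2023). Let $\mathcal P$ be the class of distributions satisfying (1) and Assumptions 1 and 2. We test
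$$\mathcal P_0=\{P\in\mathcal P:J=0\}\qquad\text{against}\qquad\mathcal P_1(\rho)=\{P\in\mathcal P:J\ge\rho\}.$$

**Notation.** Put $N=n\kappa^2$, $\varepsilon=(d/N)^{1/2}$, $b_*=\max\{N^{-1/3},\varepsilon\}$ and
$$\rho_n=\kappa\,(b_*/N)^{1/4}=\kappa\max\{N^{-1/3},\ d^{1/8}N^{-3/8}\}. \tag{2}$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $He_k$ for the monic Hermite polynomials. Matrix norms are operator norms. The constants $c,C>0$ depend only on $K$. Stochastic orders hold along arbitrary sequences of distributions in $\mathcal P$, which makes the conclusions uniform.

## 3. ESTIMATORS AND RISK BOUNDS

### 3.1 Estimators

Let $f=E(Y|Z)$. Moving the threshold to where the two regimes meet gives the *companion kink*
$$f^\circ=X'\beta+X'\delta\,\mathbb I\{\lambda X'\delta>0\}.$$
Almost surely,
$$f=f^\circ-\operatorname{sgn}(\lambda)\Delta,\qquad \Delta=|X'\delta|\,\mathbb I\{\lambda X'\delta\,(Q-\tau)<0\}\ge0. \tag{3}$$
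The gap $f-f^\circ$ has a single sign whatever the direction of $(j_0,j)$. A test therefore need not search over that direction.

Write $X'\delta=\lambda^\circ(Z'\gamma^\circ-\tau^\circ)$ with $\|\gamma^\circ\|=1$ and $\lambda^\circ\lambda>0$. Then $\kappa\le|\lambda^\circ|\le K\kappa$ and $|\tau^\circ|\le K$. For a unit vector $w$ with $t=w'\gamma^\circ\neq0$, put $S=w'Z$, $W=Z-Sw$ and
$$a=\lambda^\circ|t|,\qquad q=\tau^\circ/t,\qquad h=\gamma^\circ/t-w,\qquad r=\|h\|^2=t^{-2}-1 .$$
Then $|X'\delta|=|a|\,|S-q+h'Z|$, and $f^\circ$ equals $a(S-q+h'Z)_+$ plus an affine function of $Z$. Since $h'w=0$,
$$E(f^\circ|S=s)=F(s):=a_0+a_1s+a\,G(s-q;r) \tag{4}$$
for some $a_0,a_1$, where $G(x;r)=E(x+\sqrt r\,\xi)_+$ and $\xi\sim\mathcal N(0,1)$. An error in the index thus rounds off the kink, and $r$ measures the rounding.

Split the sample into three parts of size $\lfloor n/3\rfloor$, and let $\mathbb E_k$ denote the average over the $k$th part. Let $\bar Y$ be $Y$ clipped at $\pm(n/d)^{1/2}$, and set
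$$\widehat M=\mathbb E_1\{\bar Y(ZZ'-I_d)\}. \tag{5}$$
From now on $w$ is a unit eigenvector of $\widehat M$ for its eigenvalue $\hat\nu$ of largest modulus.

Let $\hat m_k=\mathbb E_2\{Y He_k(S)\}$ for $0\le k\le4$. Let $\widehat R$ be the average of $(Y_iS_iW_i)'(Y_lS_lW_l)$ over the pairs $i\ne l$ in the second part. We define $\widehat F$ by substituting into (4) the moment estimators
$$\begin{gathered}\hat r=\frac{\widehat R_+}{\hat m_2^2},\qquad \hat q=\frac{(1+\hat r)\hat m_3}{\hat m_2},\qquad \hat a=\frac{\hat m_2\sqrt{1+\hat r}}{\phi(\hat q/\sqrt{1+\hat r})},\\ \hat a_0=\hat m_0-\hat a\,G(-\hat q;1+\hat r),\qquad \hat a_1=\hat m_1-\hat a\,\Phi(-\hat q/\sqrt{1+\hat r}).\end{gathered} \tag{6}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold. Put $e_1=N^{-1/2}+(J/\kappa)^2$ and $e_2=\varepsilon+(J/\kappa)^2$, and suppose that $e_2\to0$. Then $r=O_p(e_2^2)$ and*
$$|\hat a_0-a_0|+|\hat a_1-a_1|+|\hat a-a|=O_p(\kappa e_1),\qquad \hat q-q=O_p(e_1),\qquad \hat r-r=O_p(e_1e_2).$$

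Under continuity, the index has a squared error of order at most $d/N$, and this squared error is itself estimated to within $\sqrt d/N$.

### 3.2 Risk Bounds

The lower bounds hold even in the subclass where $\beta=0$ and $U\sim\mathcal N(0,1)$ is independent of $Z$. The first concerns estimation and serves as a benchmark.

**Proposition 2.** *If $2\le d\le N$, then*
$$\inf_{\hat\gamma}\sup_{\mathcal P}E\|\hat\gamma\hat\gamma'-\gamma\gamma'\|\ge c\Big(\frac dN\Big)^{1/3},\qquad \inf_{\hat\gamma}\sup_{\mathcal P_0}E\|\hat\gamma\hat\gamma'-\gamma\gamma'\|\ge c\Big(\frac dN\Big)^{1/2}.$$

The second concerns testing.

**Theorem 1.** *Suppose that $N\to\infty$, $d\le N$ and $0<\tilde\rho_n=o(\rho_n)$. Then, with the infimum taken over all tests $\psi$,*
$$\inf_\psi\Big\{\sup_{\mathcal P_0}E\psi+\sup_{\mathcal P_1(\tilde\rho_n)}E(1-\psi)\Big\}\to1 .$$
*If $\tilde\rho_n=o(\kappa N^{-1/3})$, this holds even when $\gamma$ is known.*

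**Remark 1.** The following heuristic explains (2). For $J=\kappa\theta$, the gap $\Delta$ has width $\theta$ and mass $\kappa\theta^2$. Along an estimated index it is blurred to the width $\max\{\theta,\varepsilon\}$. The mass in a window of width $b$ is measured with error $(b/n)^{1/2}$. Detection therefore requires $N\theta^4\gtrsim\max\{\theta,\varepsilon\}$.

## 4. TESTING CONTINUITY

### 4.1 Test Statistic

Choose a sequence $L=L_n\to\infty$, which may diverge arbitrarily slowly, and set $b=Lb_*$ and $\eta=L^{1/2}\varepsilon$.

**Algorithm 1: Continuity Test**

***STEP 1*** Compute $\widehat M$, $\hat\nu$ and $w$ from (5).

***STEP 2*** Compute $\hat m_0,\dots,\hat m_4$ and $\widehat R$, and obtain $\widehat F$ from (6).

***STEP 3*** Put $\widehat U_i=Y_i-\widehat F(S_i)$ and, summing over the third part of the sample,
$$T_n=-\operatorname{sgn}(\hat a)\,\frac{\sum_i\widehat U_i\,\mathbb I\{|S_i-\hat q|\le b\}}{\big(\sum_i\widehat U_i^2\,\mathbb I\{|S_i-\hat q|\le b\}\big)^{1/2}} .$$

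***STEP 4*** Accept continuity if $T_n$ is defined, $T_n\le\Phi^{-1}(1-\alpha)$ and
$$|\hat\nu|\ge\tfrac12\kappa\phi(K),\qquad\|\widehat M-\hat\nu ww'\|\le\kappa\eta,\qquad|\hat m_2\hat m_4+\hat m_2^2-\hat m_3^2|\le\kappa^2\eta . \tag{7}$$
Otherwise reject.

The inequalities (7) screen out jumps large enough to spoil $\widehat F$. They have no asymptotic effect under the null.

**Theorem 2.** *Suppose that $L\to\infty$ and $b\to0$. Uniformly over $\mathcal P_0$, we have $T_n\overset{d}{\to}\mathcal N(0,1)$, and the rejection probability of Algorithm 1 tends to $\alpha$.*

**Theorem 3.** *Suppose that $L\to\infty$, $b\to0$ and $\tilde\rho_n/(L^{1/4}\rho_n)\to\infty$. Then the rejection probability of Algorithm 1 tends to one uniformly over $\mathcal P_1(\tilde\rho_n)$.*

If $d/N\to0$ and $\tilde\rho_n/\rho_n\to\infty$, the choice $L=\min\{\tilde\rho_n/\rho_n,\ b_*^{-1/2}\}$ meets these conditions. Together with Theorem 1, this shows that **$\rho_n$ is the minimax rate of testing continuity whenever $d=o(N)$.** For $\kappa=n^{-\varphi}$ with $0\le\varphi<1/2$, it equals
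$$\max\{n^{-(1+\varphi)/3},\ d^{1/8}n^{-(3+2\varphi)/8}\}.$$

**Remark 2.** Tilting the hyperplane of a kink by a small angle $\theta$ creates a jump of order $\kappa\theta$. Hence $\rho_n/\kappa$ can be compared with the bounds of Proposition 2. It is of smaller order than the first whenever $d\to\infty$, and than the second whenever $d/N^{1/3}\to\infty$. For example, let $\kappa=1$ and $d\asymp n^{1/2}$. Tilts are then detectable at the rate $n^{-5/16}$. The estimation risk is at least of order $n^{-1/6}$, or $n^{-1/4}$ if continuity is known.

### 4.2 Unknown Mean and Covariance

Suppose now that we observe $Z^*=z_0+\Sigma^{1/2}Z$ in place of $Z$, where $z_0$ and $\Sigma>0$ are unknown. Split the sample into five parts of size $n_5=\lfloor n/5\rfloor$ and make three changes.

(i) In (5), replace $Z$ by $Z^*$ whitened with the sample mean and covariance of the fourth part.

(ii) Replace $S$ by $\tilde S$, the resulting index standardized with its sample mean and variance in the fifth part.

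(iii) In $\widehat R$, replace $YSW$ by
$$\{Y\tilde S-\mathbb E_5(Y\tilde S)-\mathbb E_5(Y\tilde S^2)\tilde S\}\,(Z^*-\mathbb E_5Z^*), \tag{8}$$
and take inner products with respect to $\Omega=(n_5-d)A^{-1}$. Here $A$ is the centered matrix of sums of squares and products of $Z^*$ in the fifth part.

**Theorem 4.** *Theorems 2 and 3 hold for the modified test, uniformly in $z_0$ and $\Sigma$.*

## 5. CONCLUSION

When the threshold variable is an unknown index of many regressors, continuity can be tested on a finer scale than the threshold can be located. The optimal rate is free of the dimension up to $d\asymp N^{1/3}$ and deteriorates only as $d^{1/8}$ thereafter.

Our upper bound uses independent Gaussian regressors, and its tuning uses $\kappa$ and $K$. We have not determined the rate for general designs or dependent data, nor studied finite-sample performance. We also leave open the exact constant, and whether a quasi-likelihood ratio test can attain (2).

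## A. PROOFS OF MAIN THEOREMS

The lemmas used below are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

Write $\theta=J/\kappa$. Treating $w$ as fixed, define
$$M=E\{Y(ZZ'-I_d)\},\qquad m_k=E\{YHe_k(S)\},\qquad\mu=E(YSW)=(I_d-ww')Mw .$$
Let $M^\circ,m_k^\circ,\mu^\circ$ be the same quantities with $f^\circ$ in place of $Y$. By (3) and Lemma 1,
$$\|M-M^\circ\|+\|\mu-\mu^\circ\|+\max_{k\le3}|m_k-m_k^\circ|\le C\kappa\theta^2. \tag{9}$$

Lemma 2 gives $M^\circ=\lambda^\circ\phi(\tau^\circ)\gamma^\circ\gamma^{\circ\prime}$, and Lemma 3 with (9) gives $\|\widehat M-M^\circ\|=O_p(\kappa e_2)$. Hence $|\hat\nu|\ge\kappa\{\phi(K)-o_p(1)\}$ and
$$|\hat\nu|\sqrt{1-t^2}=\|(I_d-\gamma^\circ\gamma^{\circ\prime})(\widehat M-M^\circ)w\|=O_p(\kappa e_2).$$
Thus $r=O_p(e_2^2)$. In particular, with probability tending to one,
$$|t|\ge1/2,\qquad\kappa/2\le|a|\le K\kappa,\qquad|q|\le2K. \tag{10}$$

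Lemma 2 also yields $m_2^\circ=\lambda^\circ t^2\phi(\tau^\circ)$, $m_3^\circ=t\tau^\circ m_2^\circ$ and $\mu^\circ=m_2^\circ h$. From (4),
$$m_0^\circ=a_0+aG(-q;1+r),\qquad m_1^\circ=a_1+a\Phi(-q/\sqrt{1+r}).$$
So the formulas (6), evaluated at $m_k^\circ$ and $\|\mu^\circ\|^2$, return $(r,q,a,a_0,a_1)$ exactly.

Since $\|\mu^\circ\|=O_p(\kappa e_2)$ and $n^{-1/2}=\kappa N^{-1/2}$, Lemma 3 and (9) give
$$\hat m_k-m_k^\circ=O_p(\kappa e_1)\quad(k\le3),\qquad\widehat R-\|\mu^\circ\|^2=O_p(\kappa^2e_1e_2).$$
On (10) we have $c\kappa\le|m_2^\circ|\le C\kappa$. Substitution into (6) completes the proof. ∎

### A.2 Proof of Proposition 2

We first define a submodel that is also used in A.3. Take $\beta=0$, $\tau=0$, independent $\mathcal N(0,1)$ errors and $X'\delta=2\kappa x$, where $x=u'Z$ and $\|u\|=1$. Let $P_u\in\mathcal P_0$ be the law of one observation when $\gamma=u$. For $0<\theta\le1/4$ and a unit vector $v\perp u$, let $P_{u,v}\in\mathcal P_1(\kappa\theta)$ be the law when $\gamma=\gamma_v:=(u+\theta v)/\sqrt{1+\theta^2}$.

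Put
$$g_0(y|x)=\phi(y-2\kappa x_+),\qquad g_1(y|x)=\phi(y-2\kappa x_++2\kappa|x|).$$
Under $P_u$, the density of $Y$ given $Z$ is $g_0$. Under $P_{u,v}$, it is $g_1$ on the event $D_v=\{x(x+\theta v'Z)<0\}$ and $g_0$ elsewhere. Moreover,
$$\pi(x):=\Pr(D_v|x)=\Phi(-|x|/\theta)\le\tfrac12e^{-x^2/(2\theta^2)} .$$
The Kullback–Leibler divergences therefore satisfy
$$d_{KL}(P_{u,v},P_u)=2\kappa^2E\{x^2\pi(x)\}\le C\kappa^2\theta^3,\qquad d_{KL}(P_{\gamma_v},P_u)\le2\kappa^2\theta^2 .$$

We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). Suppose that $m+1\ge3$ parameters are pairwise $2s$-separated, and that the average divergence of $m$ of the sample distributions from the remaining one is at most $(\log m)/16$. Then the minimax risk is at least $cs$.

Choose $m\ge2$ unit vectors $v\perp u$ that are $1/2$-separated, with $\log m\ge cd$. The matrices $uu'$ and $\gamma_v\gamma_v'$ are then pairwise $c\theta$-separated. The two bounds follow by taking $\theta$ to be a small multiple of $(d/N)^{1/3}$ and of $(d/N)^{1/2}$, respectively. ∎

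### A.3 Proof of Theorem 1

Let $\theta=\tilde\rho_n/\kappa$, which tends to zero. Suppose first that $N\theta^3\to0$. In $P_u$, move the threshold from $0$ to $\theta$. The new law has $J=2\kappa\theta$, and its divergence from $P_u$ is at most $\kappa^2\theta^3$. Pinsker's inequality gives the result, with $\gamma$ known.

This covers $d\le N^{1/3}$. Passing to subsequences, we may therefore assume $d>N^{1/3}$. Then $d\to\infty$, $b_*=\varepsilon\le1$, and
$$N\theta^4/\varepsilon\to0,\qquad N\theta^3=o(d^{3/8}N^{-1/8})=o(\sqrt d). \tag{11}$$

For $0\le t\le1$, put $p_t(y|x)=g_0+t\pi(x)(g_1-g_0)$. Since $p_t\ge g_0/2$,
$$\int\frac{(g_1-g_0)^2}{p_t}\,dy\le2(e^{4\kappa^2x^2}-1)\le8\kappa^2x^2e^{4x^2}. \tag{12}$$

Let $\Pi_t$ be the law of the sample when $u$ is uniform on the sphere and, given $u$, the observations are i.i.d. with conditional density $p_t(y|u'Z)$. Let $\Pi_J$ be the mixture of $P_{u,v}^n$ over uniformly distributed orthonormal pairs $(u,v)$. Then $\Pi_0$ is a mixture of null distributions and $\Pi_J$ is a mixture of alternatives. It suffices to show that $d_{TV}(\Pi_J,\Pi_1)\to0$ and $d_{TV}(\Pi_1,\Pi_0)\to0$.

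*Step 1: averaging over the direction of the jump.* Fix $u$. The likelihood ratio of $P_{u,v}$ with respect to the model $p_1$ is
$$\mathcal L_v=1+\{\mathbb I(D_v)-\pi(x)\}(g_1-g_0)/p_1 .$$
The maximal correlation of a bivariate normal pair is its absolute correlation. Hence
$$|\operatorname{Cov}\{\mathbb I(D_v),\mathbb I(D_{\tilde v})\mid x\}|\le|v'\tilde v|\,\pi(x).$$
With (12), this gives $E\mathcal L_v\mathcal L_{\tilde v}\le1+C\kappa^2\theta^3|v'\tilde v|$.

Given $u$, the $\chi^2$-divergence of the two sample distributions is thus at most $E\exp(CN\theta^3|v'\tilde v|)-1$, where $v,\tilde v$ are independent and uniform on the unit sphere of $u^\perp$. This tends to zero by (11), because $\sqrt d\,v'\tilde v$ is sub-Gaussian uniformly in $d$. Therefore $d_{TV}(\Pi_J,\Pi_1)\to0$.

*Step 2: smoothing the score.* Fix $t$, and let $(x,Y)$ have density $\phi(x)p_t(y|x)$. Put
$$s=\partial_t\log p_t,\qquad\ell=\partial_x\log p_t,\qquad B(x,y)=\phi\,p_t\,s=\phi\,\pi\,(g_1-g_0),$$
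and define
$$\bar s(x,y)=\frac{\varepsilon^{-1}\int_0^\varepsilon B(x-z,y)\,dz}{\phi(x)p_t(y|x)},\qquad\omega(x,y)=\frac{\int_0^\varepsilon(1-z/\varepsilon)B(x-z,y)\,dz}{\phi(x)p_t(y|x)} .$$
Integration by parts in $z$ gives $\partial_x(\phi p_t\omega)=\phi p_t(s-\bar s)$, that is,
$$\partial_x\omega+\omega\ell-x\omega=s-\bar s. \tag{13}$$
Also $E\bar s=0$, because $\int B(x,y)\,dy=0$. We claim that, uniformly in $t$,
$$Es^2\le C\kappa^2\theta^3,\qquad E\ell^2\le C\kappa^2,\qquad E\bar s^2\le C\kappa^2\theta^4/\varepsilon,\qquad E(1+x^2)\omega^2\le C\kappa^2\theta^4\varepsilon. \tag{14}$$

The first bound follows from (12). For the second, write
$$\partial_xp_t=(1-t\pi)\partial_xg_0+t\pi\,\partial_xg_1+t(\partial_x\pi)(g_1-g_0).$$
The means of $g_0$ and $g_1$ are $2\kappa$-Lipschitz in $x$. The Cauchy–Schwarz inequality and (12) then give
$$\int\ell^2p_t\,dy\le8\kappa^2+16\kappa^2(x/\theta)^2\phi(x/\theta)^2e^{4x^2}\le C\kappa^2 .$$

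For the last two bounds, let $\bar x=x-z$ with $0\le z\le\varepsilon$. The means of $g_0(\cdot|\bar x)$ and $g_1(\cdot|\bar x)$ differ by $2\kappa|\bar x|$, and both lie within $2+2|\bar x|$ of the mean of $g_0(\cdot|x)$. Using $\int\{\partial_m\phi(y-m)\}^2/\phi(y)\,dy=(1+m^2)e^{m^2}$ and $p_t\ge g_0/2$, we obtain
$$(1+|x|)\Big\{\int\frac{B(\bar x,y)^2}{\phi(x)p_t(y|x)}\,dy\Big\}^{1/2}\le\Lambda(\bar x):=C\kappa|\bar x|\,\pi(\bar x)\,e^{C\bar x^2}.$$
For small $\theta$ we have $\int\Lambda\le C\kappa\theta^2$. By the inequalities of Minkowski and Young, both $\varepsilon^2E\bar s^2$ and $E(1+x^2)\omega^2$ are at most
$$\int\Big\{\int_0^\varepsilon\Lambda(x-z)\,dz\Big\}^2dx\le\varepsilon\Big(\int\Lambda\Big)^2 .$$
This proves (14).

*Step 3: integration by parts on the sphere.* Put $x_i=u'Z_i$, $Z_i^\perp=Z_i-x_iu$ and $\chi_i=\|Z_i^\perp\|^2/(d-1)$. A subscript $i$ on a function denotes evaluation at $(x_i,Y_i)$.

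Under $\Pi_t$, the density of $u$ given the sample is proportional to $\mathcal L(u)=\prod_ip_t(Y_i|x_i)$. Consider the tangent vector field
$$V(u)=\frac1{d-1}\sum_{i=1}^n\omega_iZ_i^\perp,\qquad\text{and put}\qquad\Xi=\frac{\operatorname{div}(\mathcal LV)}{\mathcal L}.$$
For each sample, $\mathcal LV$ is Lipschitz on the sphere, so its divergence integrates to zero. Hence $\Xi$ has conditional mean zero given the sample.

The spherical gradient of $u\mapsto x_i$ is $Z_i^\perp$, and $\operatorname{div}Z_i^\perp=-(d-1)x_i$. Therefore
$$\Xi=\sum_i\{\chi_i(\partial_x\omega+\omega\ell)_i-x_i\omega_i\}+\frac1{d-1}\sum_{i\ne l}Z_i^{\perp\prime}Z_l^\perp\,\omega_i\ell_l .$$
By (13),
$$\sum_is_i-\Xi=\sum_i\bar s_i-\sum_i(\chi_i-1)(s-\bar s+x\omega)_i-\frac1{d-1}\sum_{i\ne l}Z_i^{\perp\prime}Z_l^\perp\,\omega_i\ell_l. \tag{15}$$

Given $u$, the $Z_i^\perp$ are independent standard normal vectors in $u^\perp$, independent of all the $(x_i,Y_i)$. By (14), the second moments of the three terms on the right of (15) are at most
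$$\frac{CN\theta^4}{\varepsilon},\qquad\frac Cd\Big(N\theta^3+\frac{N\theta^4}\varepsilon\Big),\qquad\frac{2n^2}{d-1}E\omega^2\,E\ell^2\le\frac{CN^2\theta^4\varepsilon}d=\frac{CN\theta^4}\varepsilon .$$
For the third term, we used that distinct unordered pairs $\{i,l\}$ contribute uncorrelated summands. In particular, $\Xi$ is square integrable.

Let $\psi\in[0,1]$ be any function of the sample. Then $E_{\Pi_t}\psi$ is a polynomial in $t$, and
$$\Big|\frac{\partial}{\partial t}E_{\Pi_t}\psi\Big|=\Big|E\,\psi\sum_is_i\Big|=\Big|E\,\psi\Big(\sum_is_i-\Xi\Big)\Big|\le C\Big(\frac{N\theta^4}\varepsilon+\frac{N\theta^3}d\Big)^{1/2}.$$
Integrating over $t$ and using (11) gives $d_{TV}(\Pi_1,\Pi_0)\to0$. ∎

### A.4 Proofs of Theorems 2 and 3

Write $\theta=J/\kappa$. If $\theta^2>C_0\eta$, Lemma 4(b) shows that the test rejects with probability tending to one. Passing to subsequences, we may assume $\theta^2\le C_0\eta$, which includes the null. Then
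$$e_1\le e_2=O(\eta)=o(b),$$
and Proposition 1 applies. Expectations below are conditional on the first two parts of the sample, and inequalities hold with probability tending to one.

The function $G(x;r)$ is 1-Lipschitz in $x$ and nondecreasing in $r$, and $\int\{G(x;r)-x_+\}dx=r/2$. Hence $\int|G(x;\hat r)-G(x;r)|\,dx=|\hat r-r|/2$. Proposition 1 and (10) give
$$\int_{\hat q-b}^{\hat q+b}|\widehat F-F|\,ds=O_p\{\kappa e_1(b+e_2)\}=O_p(\kappa e_1b).$$
Put $\mathbb I_b=\mathbb I\{|S-\hat q|\le b\}$ and $\zeta=\widehat U\mathbb I_b$. Since $\operatorname{sgn}\hat a=\operatorname{sgn}\lambda$, equations (3) and (4) yield
$$-\operatorname{sgn}(\hat a)E\zeta=E(\Delta\mathbb I_b)+O_p(\kappa e_1b).$$

The window lies in a bounded interval, on which $\widehat F$ and $E(Y^4|S)$ are bounded. With the lower bound on $E(U^2|Z)$, this gives
$$cb\le E\zeta^2\le Cb,\qquad E\zeta^4\le Cb,\qquad|E\zeta|\le Cb .$$
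Also $nb\ge N^{2/3}\to\infty$. Apply Lyapunov's theorem to the numerator of $T_n$ and Chebyshev's inequality to the denominator. We get
$$T_n=\{1+o_p(1)\}\Big[\xi_n+\Big(\frac{\lfloor n/3\rfloor}{E\zeta^2}\Big)^{1/2}E(\Delta\mathbb I_b)+O_p\big(\sqrt b+\theta^2b\sqrt{N/b}\big)\Big], \tag{16}$$
where $\xi_n\overset d\to\mathcal N(0,1)$. Under the null, $\Delta=0$ and $\theta=0$. Theorem 2 follows from (16) and Lemma 4(a).

For Theorem 3, apply Lemma 1 with $x=|a|b/3$. If $0<\Delta\le x$, then $|S-q+h'Z|\le b/3$. Since $|\hat q-q|\le b/3$, such a point lies in the window unless $|h'Z|>b/3$. By Markov's inequality and $\|h\|=\sqrt r=o_p(b)$,
$$E(\Delta\mathbb I_b)\ge E\Delta_x-\frac3bE(\Delta_x|h'Z|)\ge\Big(c-\frac{C\sqrt r}b\Big)\frac{(J\wedge x)^2}\kappa\ge c\kappa(\theta\wedge b)^2 .$$
The second term in the brackets of (16) is therefore at least
$$c(\theta\wedge b)^2\sqrt{N/b}\ \ge\ c\min\Big\{\frac{J^2}{L^{1/2}\rho_n^2},\ L^{3/2}\Big\}\to\infty .$$
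It dominates the remainder, because $\theta^2b/(\theta\wedge b)^2=\max\{b,\theta^2/b\}\to0$. Hence $T_n\to\infty$ in probability. ∎

### A.5 Proof of Theorem 4

The modified procedure is affine invariant, apart from the sign of the index, which the proofs leave arbitrary. We may therefore take $Z^*=Z$. The proofs of Proposition 1 and Lemma 4 use only the conclusions of Lemma 3 and the fact that $(\hat\nu,w)$ is a leading eigenpair of $\widehat M$. We verify these.

The whitened regressor in (i) is $\Gamma Z+g$, where $\|\Gamma-I_d\|+\|g\|=O_p(\sqrt{d/n})$ and $\sqrt{d/n}=\kappa\varepsilon$. The norms of $\mathbb E_1\bar Y$, $\mathbb E_1(\bar YZ)$ and $\mathbb E_1(\bar YZZ')$ are $O_p(1)$. So the modified matrix $\widetilde M$ is within $O_p(\kappa\varepsilon)$ of (5), and hence of $M$.

If $\tilde w$ is its leading eigenvector, the index has the direction $w=\Gamma'\tilde w/\|\Gamma'\tilde w\|=\tilde w+O_p(\kappa\varepsilon)$. Choose an orthogonal matrix $O$ with $O\tilde w=w$ and $\|O-I_d\|=\|w-\tilde w\|$. Then $O\widetilde MO'$ can serve as $\widehat M$, and the screens (7) are unchanged.

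Next, $\tilde S=(1+\upsilon_1)S+\upsilon_0$ with $\upsilon_0,\upsilon_1=O_p(n^{-1/2})$. Thus $\hat m_k-m_k=O_p(n^{-1/2})$ still holds.

For $\widehat R$, note that $YS-E(YS)-E(YS^2)S$ has mean zero and covariance $\mu$ with $Z$. The scalar factor in (8) differs from this variable by $O_p(n^{-1/2})$ in $L^2$. Conditionally on the other parts of the sample, (8) therefore has mean $\tilde\mu=\mu+O_p(n^{-1/2})$ and a covariance matrix of norm $O_p(1)$. As $\|\Omega\|=O_p(1)$, the variance calculation in Lemma 3 gives
$$\widehat R=\tilde\mu'\Omega\tilde\mu+O_p\big(\|\tilde\mu\|n^{-1/2}+\sqrt d/n\big).$$
The matrix $A$ is standard Wishart with $n_5-1$ degrees of freedom and is independent of $\mu$. For $\mu\ne0$, this implies $\|\mu\|^2/(\mu'A^{-1}\mu)\sim\chi^2_{n_5-d}$ (Muirhead, 1982, Theorem 3.2.12). Hence $\mu'\Omega\mu=\|\mu\|^2\{1+O_p(n^{-1/2})\}$, and the last conclusion of Lemma 3 follows.

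Finally, $G(kx;r)=kG(x;r/k^2)$ for $k>0$. So $\widehat F(\tilde S)$, viewed as a function of $S$, again has the form (4). Its parameters $\hat a_0,\hat a_1,\hat a,\hat q$ change by $O_p(n^{-1/2})$, and $\hat r$ changes by $O_p(\hat rn^{-1/2})$. These changes preserve the rates in Proposition 1. The window is centered at the new $\hat q$ and has half-width $b\{1+o_p(1)\}$. The argument of A.4 applies, conditionally on all parts but the third. ∎

## B. AUXILIARY LEMMAS

Assumptions 1 and 2 hold throughout, and $M,m_k,\mu$ are as in A.1.

**Lemma 1.** *Let $\Delta_x=\Delta\,\mathbb I\{\Delta\le x\}$ for $0<x\le\infty$. For every unit vector $u$,*
$$c\,(J\wedge x)^2/\kappa\le E\Delta_x\le E\{\Delta_x(1+|u'Z|)^3\}\le C\,(J\wedge x)^2/\kappa .$$

*Proof.* We may assume $J>0$. Condition on $Z_\perp=Z-Q\gamma$, which determines $H$ and is independent of $Q$. As a function of $Q$, the gap $\Delta$ equals $|\lambda(Q-\tau)+H|$ between $\tau$ and $\tau-H/\lambda$, and vanishes elsewhere. The Lebesgue integral of $\Delta_x$ is thus $(|H|\wedge x)^2/(2|\lambda|)$.

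For the upper bound, use $(1+|u'Z|)^3\phi(Q)\le C(1+|u'Z_\perp|)^3$, the Cauchy–Schwarz inequality and $EH^4\le3J^4$.

For the lower bound, the inequalities of Paley–Zygmund and Markov give $\Pr(J/2\le|H|\le3J)\ge3/16-1/9>0$. Since $J\le C\kappa$, on this event $\phi(Q)\ge c$ wherever $\Delta>0$. ∎

**Lemma 2.** *Put $A_k=\lambda He_{k-2}(\tau)+j_0He_{k-1}(\tau)$. For $k\ge2$ and a unit vector $w$,*
$$m_k=\phi(\tau)\{(w'\gamma)^kA_k+k(w'\gamma)^{k-1}(w'j)He_{k-2}(\tau)\}.$$
*Moreover, $M=\phi(\tau)(A_2\gamma\gamma'+\gamma j'+j\gamma')$ and $A_2A_4+A_2^2-A_3^2=-j_0^2$.*

*Proof.* The moment $m_k$ is the $k$th derivative at $x=0$ of $Ef(Z+xw)$. Up to an affine function of $x$, this expectation is
$$\lambda G(xw'\gamma-\tau;1)+(j_0+xw'j)\,\Phi(xw'\gamma-\tau).$$
Differentiation gives the first formula. The second follows from $w'Mw=m_2$. The third follows from $A_3=\tau A_2-j_0$ and $A_4=(\tau^2-1)A_2-2\tau j_0$. ∎

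**Lemma 3.** *If $d\le n$, then $\|\widehat M-M\|=O_p(\kappa\varepsilon)$, $\max_{k\le4}|\hat m_k-m_k|=O_p(n^{-1/2})$ and*
$$\widehat R-\|\mu\|^2=O_p\{(\|\mu\|+\kappa\varepsilon)n^{-1/2}\}.$$

*Proof.* We have $EY^4\le C$. Let $y_0=(n/d)^{1/2}=(\kappa\varepsilon)^{-1}$ and $\zeta=(u'Z)^2-1$ for a unit vector $u$. Then
$$|E(Y-\bar Y)\zeta|\le E(Y^2|\zeta|)/y_0\le C/y_0,$$
and, for $k\ge2$,
$$E|\bar Y\zeta|^k\le y_0^{k-2}(EY^4\,E\zeta^{2k})^{1/2}\le k!\,C^ky_0^{k-2}.$$
Bernstein's inequality gives $\Pr\{|u'(\widehat M-M)u|>Cz/y_0\}\le2e^{-zd}$ for $z\ge1$. A union bound over a $1/4$-net of the sphere, of size at most $9^d$, proves the first claim.

Given $w$, the second claim is Chebyshev's inequality. For the third, the covariance matrix $\Psi$ of $YSW$ has norm at most $C$, by the Cauchy–Schwarz inequality. The Hoeffding decomposition then gives
$$\operatorname{Var}(\widehat R\,|\,w)\le C\{\mu'\Psi\mu/n+\operatorname{tr}(\Psi^2)/n^2\}\le C(\|\mu\|^2/n+d/n^2),$$
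while $E(\widehat R|w)=\|\mu\|^2$. ∎

**Lemma 4.** *Let $L\to\infty$ and $b\to0$. There is a constant $C_0$, depending only on $K$, such that with probability tending to one:*

*(a) if $J=0$, all the inequalities (7) hold;*

*(b) if $J^2>C_0\kappa^2\eta$, at least one of them fails.*

*Proof.* Put $e=\|M-\hat\nu ww'\|/\kappa$, and suppose that the first inequality in (7) holds. If $j\ne0$, Lemma 2 shows that the two nonzero singular values of $M$ have product $\phi(\tau)^2\|j\|^2$. The larger is at most $C\kappa$ and the smaller is at most $\kappa e$. Hence $\|j\|^2\le C\kappa^2e$.

Let $P=I_d-\gamma\gamma'$. Since $PMP=0$, we have $|\hat\nu|\,\|Pw\|^2\le\kappa e$. Therefore $1-(w'\gamma)^2\le Ce$ and $|w'j|\le\|Pw\|\,\|j\|\le C\kappa e$. Lemma 2 now gives $m_k=(\pm1)^k\phi(\tau)A_k+O(\kappa e)$ for $k=2,3,4$, and also $|m_k|\le C\kappa$. We conclude that
$$\|j\|^2\le C\kappa^2e,\qquad|m_2m_4+m_2^2-m_3^2+\phi(\tau)^2j_0^2|\le C\kappa^2e. \tag{17}$$

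(a) Here $M$ has rank one and norm at least $\kappa\phi(K)$. By Lemma 3 and Weyl's inequality, the first inequality in (7) holds with probability tending to one, and $\|\widehat M-\hat\nu ww'\|=O_p(\kappa\varepsilon)$. Thus $e=O_p(\varepsilon)$. By (17) and Lemma 3, the left side of the third inequality is $O_p(\kappa^2\varepsilon)$. The claim follows because $\eta/\varepsilon\to\infty$.

(b) With probability tending to one, $\|\widehat M-M\|$ and all the $|\hat m_k-m_k|$ are at most $\kappa\eta$. If (7) also holds, then $e\le2\eta$, and (17) gives $J^2\le C_0\kappa^2\eta$. ∎
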